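\documentclass[preprint]{elsarticle}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algorithmic}

\def\R{\mathbb{R}}
\def\P{\mathcal{P}}
\def\sX{\mathsf{X}}
\def\sA{\mathsf{A}}
\def\sU{\mathsf{U}}
\def\sE{\mathsf{E}}
\def\cZ{\mathcal{Z}}
\def\cL{\mathcal{L}}
\def\cB{\mathcal{B}}
\def\cF{\mathcal{F}}
\def\cC{\mathcal{C}}
\def\hQ{\hat Q}
\def\hmu{\hat\mu}
\def\hnu{\hat\nu}
\def\hz{\hat z}
\def\hx{\hat x}
\def\ha{\hat a}
\def\eps{\varepsilon}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Leb}{Leb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\allowdisplaybreaks

\begin{document}

\begin{frontmatter}
\title{Branching Value Iteration Algorithm for Mean-field Games beyond Contraction}
\author{Claude}
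\date{Autonomous unpublished manuscript}

\begin{abstract}
Value iteration is known to compute the stationary equilibrium of a discrete-time mean-field game when the equilibrium operator is a contraction, which requires weak interaction. We identify the part of this requirement that tractability needs. We consider games with a compact state space, Lipschitz components and a strongly convex one-step problem, under the discounted cost or, with a minorization condition, the average cost. Let $K_1$ and $K_2<1$ be the Wasserstein Lipschitz constants of the transition probability in the state-measure and in the state, not counting any dependence that is Lipschitz in total variation. If $K_1+K_2<1$, then a branching version of value iteration returns a list of $\eps$-equilibria that approximates every equilibrium within $\eps$. It uses a number of operator evaluations polynomial in $1/\eps$, for any fixed strength of the interaction in the cost. If $K_1+K_2>1$, then on the $D$-dimensional cube every algorithm needs $\exp(\Omega(\eps^{-D}))$ evaluations in the worst case. Finally, assume minorization and either $K_1=0$ or, on a cube, $2K_1+K_2<1$. After an arbitrarily small random background population is added, the equilibria are almost surely finite in number, and the algorithm locates all of them with $O(\log(1/\eps))$ evaluations.
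\end{abstract}
\end{frontmatter}

\section{Introduction}

In this paper, we study how many value iteration steps are needed to compute stationary equilibria of discrete-time mean-field games with a continuous state space. Our starting point is the work of Anahtarci, Kariksiz, and Saldi \cite{AKS}. They introduced the mean-field equilibrium (MFE) operator, which updates a $Q$-function and a state-measure together, and showed that it is a contraction under a regularity assumption and a smallness assumption. The latter requires in particular that
\[
L_1+K_F/\rho+K_1+K_2<1 .
\]
Here $L_1$ measures the interaction in the cost and $K_F/\rho$ the sensitivity of the optimal action. The constants $K_1$ and $K_2$ are the Wasserstein Lipschitz constants of the transition probability in the state-measure and in the state. This condition rules out strong strategic interaction, and contraction rules out multiple equilibria.

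We show that, on a compact state space, the first two terms can be dropped and the last two cannot. We keep the regularity assumption in a weaker form (Assumption~\ref{as1}). It consists of Lipschitz components with $K_2<1$, a strongly convex one-step problem and, for the average cost, minorization. Any dependence that is Lipschitz in total variation is left out of $K_1$ and $K_2$, so both constants vanish for models with a Lipschitz transition density. Under this assumption we prove the following for both cost criteria.

\begin{enumerate}
\item If $K_1+K_2<1$, then branching value iteration returns a list of $\eps$-equilibria that approximates \emph{every} equilibrium within $\eps$. It uses $O(\eps^{-b})$ evaluations of the MFE operator, which may be inexact (Theorem~\ref{th-poly}). The exponent $b$ depends on the state space and on the constants of the model. The other Lipschitz constants are arbitrary, and no monotonicity is assumed.
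\item Suppose that minorization holds, and that either $K_1=0$ or the state space is a cube and $2K_1+K_2<1$. Add an arbitrarily small background population, supported on a suitable finite set. For almost every distribution of this population, the game has finitely many equilibria, and the algorithm converges geometrically to all of them with a list of bounded size (Theorem~\ref{th-geom}).
\item If $K_1+K_2>1$, then on the $D$-dimensional cube every randomized algorithm needs $\exp(\Omega(\eps^{-D}))$ evaluations in the worst case to find even one $\eps$-equilibrium. Below the threshold, the exponent $b$ is necessarily unbounded over the class of models (Theorem~\ref{th-lower}).
\end{enumerate}

Mean-field games originate in \cite{HMC,LL} as a way to obtain approximate Nash equilibria of games with many agents. In discrete time, equilibria exist under mild continuity and ergodicity conditions \cite{JR,SBR,Wie}. Guarantees for computing them have required much more. One line of work assumes contraction. It includes \cite{AKS}, the learning algorithms of \cite{GHXZ,AKS2,ASAK}, the quantization results of \cite{AS}, and the refined contraction conditions of \cite{AB}. A second line assumes monotonicity \cite{HS,ABS} or complementarities \cite{AJ}.

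The closest positive result that assumes neither is due to Light \cite{Light}. He gives globally convergent bisection and simplicial algorithms for finite-state games in which the population enters through a fixed number of statistics; see also \cite{DLT}. In our model the dependence on the state-measure is infinite-dimensional. Quantizing the cube at scale $\eps$ would leave a fixed point problem of dimension of order $\eps^{-D}$, for which general-purpose guarantees are exponential. The closest negative result is due to Yardim, Goldman, and He \cite{YGH}, who prove PPAD-completeness for finite-state stationary games with Lipschitz components. Our lower bounds count evaluations, are unconditional, and begin exactly where our upper bound ends. To our knowledge, no polynomial bound was known for continuous-state games with infinite-dimensional interaction of arbitrary strength and no monotone structure.

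Two observations lead to the upper bounds. First, the condition that \cite{AKS} imposes to control the optimal action also forces the action to affect the next state in a Lipschitz way in total variation. Second, this makes the MFE operator contract differences between state-measures at small spatial scales. What remains can be corrected by moving mass among a fixed number of cells.

Several of our tools come from other areas. Truncated metrics are used in a similar way for linear Markov chains in \cite{HM}. Iterated coverings for maps that are a contraction plus a smoothing term underlie exponential attractors \cite{EMZ}, and subdivision with pruning appears in \cite{DH}. The almost-everywhere argument follows the idea behind generic finiteness of economic equilibria \cite{Debreu,Rader}; for smoothed fixed point computation in finite dimension, see \cite{ADDYZ}. The lower bounds adapt the path constructions of \cite{LS,HPV,Bab}.

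Section~\ref{sec-model} gives the model and the assumptions. Section~\ref{sec-alg} presents the algorithm, with the polynomial bound in Section~\ref{sec-poly} and geometric convergence in Section~\ref{sec-geom}. Section~\ref{sec-lower} proves the lower bounds, and Section~\ref{sec-conc} concludes.

\smallskip
\noindent\textbf{Notation.}
For a compact metric space $(\sX,d)$, $\P(\sX)$ is the set of Borel probability measures, and $\|g\|_{\Lip}$ is the Lipschitz constant of $g:\sX\to\R$. The Wasserstein distance $W_1(\mu,\nu)$ is the least value of $\int d\,d\xi$ over couplings $\xi$ of $\mu$ and $\nu$. It equals the supremum of $\int g\,d(\mu-\nu)$ over $\|g\|_{\Lip}\le1$, and it makes $\P(\sX)$ compact \cite{Vil}. For a kernel $P$, we write $Pg(x)=\int g(y)P(dy|x)$ and $\mu P=\int P(\cdot|x)\mu(dx)$. We put $Q_{\min}(x)=\min_aQ(x,a)$. \emph{The cube} is $[0,1]^D$ with the metric $D^{-1}\sum_i|x_i-y_i|$.

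\section{Mean-field games and mean-field equilibria}\label{sec-model}

The state space $(\sX,d)$ is a compact metric space, scaled to have diameter at most one. The action space $\sA$ is a compact convex subset of a Euclidean space. A game consists of a transition probability $p:\sX\times\sA\times\P(\sX)\to\P(\sX)$ and a one-stage cost $c:\sX\times\sA\times\P(\sX)\to[0,\infty)$. A policy $\pi$ is a stochastic kernel from $\sX$ to $\sA$. We identify a map $f:\sX\to\sA$ with the policy $\delta_{f(x)}$.

Given a state-measure $\mu$ and a policy $\pi$, let
\[
x(0)\sim\mu,\qquad a(t)\sim\pi(\cdot|x(t)),\qquad x(t+1)\sim p(\cdot|x(t),a(t),\mu).
\]
We treat the two criteria together through a parameter $\beta\in(0,1]$:
\[
J_\mu(\pi)=
\begin{cases}
E\sum_{t\ge0}\beta^tc(x(t),a(t),\mu), & \beta<1,\\[2pt]
\limsup_{n\to\infty}\frac1nE\sum_{t<n}c(x(t),a(t),\mu), & \beta=1.
\end{cases}
\]

\begin{definition}
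A pair $(\pi,\mu)$ is an \emph{$\eps$-equilibrium} if $J_\mu(\pi)\le\inf_{\pi'}J_\mu(\pi')+\eps$ and
\[
W_1\Big(\mu,\int p(\cdot|x,a,\mu)\,\pi(da|x)\,\mu(dx)\Big)\le\eps .
\]
A \emph{mean-field equilibrium} is a $0$-equilibrium.
\end{definition}

In the next assumption, $M,L_1,L_2,\rho,K_F$ are positive and $K_1,K_2,T_1,T_2,T_3$ are nonnegative, with $K_2<1$. The inequalities hold for all values of the arguments.

\begin{assumption}\label{as1}\leavevmode
\begin{itemize}
\item[(a)] The cost $c$ is continuous, $c\le M$, and
\[
|c(x,a,\mu)-c(\hx,a,\hmu)|\le L_1W_1(\mu,\hmu)+L_2\,d(x,\hx).
\]
\item[(b)] For every Lipschitz function $g$,
\begin{align*}
&\Big|\int g\,dp(\cdot|x,a,\mu)-\int g\,dp(\cdot|\hx,\ha,\hmu)\Big|
\le\|g\|_{\Lip}\big(K_1W_1(\mu,\hmu)+K_2\,d(x,\hx)\big)\\
&\hspace{3cm}+\|g\|_\infty\big(T_1W_1(\mu,\hmu)+T_2\,d(x,\hx)+T_3\|a-\ha\|\big).
\end{align*}
\item[(c)] There is a measure $\lambda$ of mass $\sigma\in[0,1)$ such that $p(\cdot|x,a,\mu)\ge\lambda$ and $\gamma\coloneqq\beta(1-\sigma)<1$.
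\item[(d)] Put $\bar M=M/(1-\gamma)$ and $R=(L_2+\beta T_2\bar M)/(1-\beta K_2)$. Let $\cF$ be the set of $v:\sX\to[0,\bar M]$ with $\|v\|_{\Lip}\le R$. For $v\in\cF$, the function
\[
F(x,v,\mu,a)\coloneqq c(x,a,\mu)+\beta\int v\,d\big(p(\cdot|x,a,\mu)-\lambda\big)
\]
is differentiable and $\rho$-strongly convex in $a$, and its gradient in $a$ satisfies
\[
\|\nabla F(x,v,\mu,a)-\nabla F(\hx,\hat v,\hmu,a)\|\le K_F\big(d(x,\hx)+\|v-\hat v\|_\infty+W_1(\mu,\hmu)\big).
\]
\end{itemize}
\end{assumption}

For the discounted cost, (c) holds with $\lambda=0$. For the average cost, it is the usual minorization condition. Condition (d) is the strong convexity condition of \cite{AKS}. Given (b), it holds for example if $\sA$ has nonempty interior, $p$ is affine in $a$, and $c$ is strongly convex in $a$ with a gradient that is Lipschitz in $(x,\mu)$.

Condition (b) separates two kinds of dependence. The constants $K_i$ measure displacement of mass, and they do not change when the metric is rescaled. The constants $T_i$ measure change in total variation. If $p$ does not depend on $\mu$, then $K_1=0$. If $p$ has a density with respect to a fixed finite measure, and the density is uniformly Lipschitz in $(x,a,\mu)$, then $K_1=K_2=0$.

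In (b), the action appears only in the total variation term. The following lemma shows that this is already implied by the assumptions of \cite{AKS}.

\begin{lemma}\label{le-hidden}
Suppose that (a), (c) and (d) hold, with $T_2=0$ in the definition of $R$, and that
\[
W_1\big(p(\cdot|x,a,\mu),p(\cdot|\hx,a,\hmu)\big)\le K_1W_1(\mu,\hmu)+K_2\,d(x,\hx).
\]
Then (b) holds with $T_1=T_2=0$ and $T_3=2K_F/\beta$.
\end{lemma}

\begin{proof}
For $v\in\cF$, the gradient of $a\mapsto\beta\int v\,dp(\cdot|x,a,\mu)$ is $\nabla F(x,v,\mu,a)-\nabla F(x,0,\mu,a)$. Its norm is at most $K_F\|v\|_\infty$. If $g$ is Lipschitz, then a small positive multiple of $g+\|g\|_\infty$ lies in $\cF$. Since $\sA$ is convex, $a\mapsto\int g\,dp(\cdot|x,a,\mu)$ is Lipschitz with constant $2K_F\|g\|_\infty/\beta$. The triangle inequality gives (b).
\end{proof}

Thus Assumption~\ref{as1} covers, with the same $K_1$ and $K_2$, the compact-state models that satisfy the regularity and minorization assumptions of \cite{AKS} with the constant weight function. From now on, \emph{the model constants} are $\beta$, $\sigma$ and the constants in Assumption~\ref{as1}.

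\section{Branching Value Iteration Algorithm}\label{sec-alg}

Throughout this section we impose Assumption~\ref{as1} and the following condition.

\begin{assumption}\label{as2}
$K_1+K_2<1$.
\end{assumption}

Let $\cC$ be the set of continuous $Q:\sX\times\sA\to[0,\bar M]$ with $\|Q_{\min}\|_{\Lip}\le R$, and let $\cZ=\cC\times\P(\sX)$. For $z=(Q,\mu)\in\cZ$, let $f_z(x)$ be the unique minimizer of $F(x,Q_{\min},\mu,\cdot)$. The MFE operator $H=(H_1,H_2)$ of \cite{AKS} is
\[
H_1(z)(x,a)=F(x,Q_{\min},\mu,a),\qquad H_2(z)=\int p(\cdot|x,f_z(x),\mu)\,\mu(dx).
\]
We fix the constants
\begin{gather*}
k=\max\{\gamma,K_1+K_2\},\qquad\delta=\frac{1-k}8,\qquad\kappa=k+4\delta<1,\\
L=L_1+\beta(K_1R+T_1\bar M),\qquad\omega=\frac{\delta}{1+L},\\
T=1+T_1+T_2+\Big(2+\frac1\omega\Big)\frac{T_3K_F}{\rho},\qquad h=\frac\delta T .
\end{gather*}
The distance on $\cZ$ and the residual are
\[
\|z-\hz\|=\omega\|Q-\hQ\|_\infty+W_1(\mu,\hmu),\qquad\res(z)=\|z-H(z)\|.
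\]
Let $W^h$ be the Wasserstein distance for the truncated metric $\min\{d,h\}$. We first show that $H$ is well defined, and that it contracts if its output is measured with $W^h$.

\begin{lemma}\label{le-H}
$H$ maps $\cZ$ into $\cZ$. For $z=(Q,\mu)$ and $\hz=(\hQ,\hmu)$,
\begin{gather}
\|H_1(z)-H_1(\hz)\|_\infty\le\gamma\|Q-\hQ\|_\infty+L\,W_1(\mu,\hmu),\label{eq-H1}\\
\|f_z(x)-f_{\hz}(\hx)\|\le\frac{K_F}\rho\big(d(x,\hx)+\|Q-\hQ\|_\infty+W_1(\mu,\hmu)\big),\label{eq-f}\\
\|H(z)-H(\hz)\|\le(1+T)\|z-\hz\|,\label{eq-lip}\\
\omega\|H_1(z)-H_1(\hz)\|_\infty+W^h(H_2(z),H_2(\hz))\le(k+2\delta)\|z-\hz\|.\label{eq-fine}
\end{gather}
\end{lemma}

\begin{proof}
The measure $p-\lambda$ is nonnegative with mass $1-\sigma$, so $0\le H_1(z)\le M+\gamma\bar M=\bar M$. By (a) and (b), $H_1(z)$ is continuous. It is also Lipschitz in $x$, uniformly in $a$, with constant $L_2+\beta(K_2R+T_2\bar M)=R$. Hence $H_1(z)\in\cC$. The same conditions and $\|Q_{\min}-\hQ_{\min}\|_\infty\le\|Q-\hQ\|_\infty$ give \eqref{eq-H1}.

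Let $a=f_z(x)$ and $\ha=f_{\hz}(\hx)$. Write $F$ and $\hat F$ for the functions on $\sA$ that they minimize. Optimality gives $\nabla F(a)\cdot(\ha-a)\ge0\ge\nabla\hat F(\ha)\cdot(\ha-a)$. Therefore
\[
\rho\|\ha-a\|^2\le(\nabla\hat F(\ha)-\nabla\hat F(a))\cdot(\ha-a)\le(\nabla F(a)-\nabla\hat F(a))\cdot(\ha-a),
\]
and (d) gives \eqref{eq-f}.

Now apply (b) with these actions, and integrate in $(x,\hx)$ against an optimal coupling of $\mu$ and $\hmu$. By \eqref{eq-f},
\[
\Big|\int g\,d\big(H_2(z)-H_2(\hz)\big)\Big|\le(K_1+K_2)\|g\|_{\Lip}W_1(\mu,\hmu)+T\|g\|_\infty\|z-\hz\|.
\]
After subtracting a constant, a test function for $W_1$ has $\|g\|_{\Lip}\le1$ and $\|g\|_\infty\le1$. Likewise, a test function for $W^h$ has $\|g\|_{\Lip}\le1$ and $\|g\|_\infty\le h$. Adding $\omega$ times \eqref{eq-H1}, and using $\omega L\le\delta$ and $Th=\delta$, we obtain \eqref{eq-lip} and \eqref{eq-fine}.
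\end{proof}

Let $\cZ_*$ be the set of fixed points of $H$. The next lemma relates it to the equilibria.

\begin{lemma}\label{le-eq}\leavevmode
\begin{itemize}
\item[(a)] For every $z=(Q,\mu)\in\cZ$, the pair $(f_z,\mu)$ is a $C_0\res(z)$-equilibrium, where $C_0$ depends only on the model constants.
\item[(b)] If $(\pi,\mu)$ is a mean-field equilibrium, then there is a unique $Q$ with $z=(Q,\mu)\in\cZ_*$, and $\pi=f_z$ holds $\mu$-almost everywhere.
\item[(c)] $\cZ_*$ is nonempty and compact. If $\res(z_j)\to0$, then $\dist(z_j,\cZ_*)\to0$.
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{eq-H1}, $H_1(\cdot,\mu)$ has a unique fixed point $Q_\mu$ in the complete space $\cC$. The map $\mu\mapsto Q_\mu$ is Lipschitz, and
\begin{equation}\label{eq-Qmu}
\|H_1(z)-Q_\mu\|_\infty\le\|Q-Q_\mu\|_\infty\le\frac{\res(z)}{\omega(1-\gamma)} .
\end{equation}
Put $v=(Q_\mu)_{\min}$ and $G(x,a)=Q_\mu(x,a)-v(x)\ge0$. Then
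\[
c(x,a,\mu)=G(x,a)+v(x)-\beta\int v\,dp(\cdot|x,a,\mu)+\beta\int v\,d\lambda .
\]
Along a trajectory, the second and third terms telescope in expectation. Also, $G(x,\cdot)$ vanishes exactly at $f_{(Q_\mu,\mu)}(x)$. Hence $J_\mu(\pi)-\inf J_\mu$ is the discounted sum, or the upper long-run average, of $E\,G(x(t),a(t))$.

Since $f_z$ minimizes $H_1(z)$, \eqref{eq-Qmu} gives $G(x,f_z(x))\le2\res(z)/(\omega(1-\gamma))$. Together with $W_1(\mu,H_2(z))\le\res(z)$, this proves (a). In (b), the process is stationary and $\pi$ is optimal, so $\int G\,\pi(da|x)\mu(dx)=0$. Thus $\pi=f_{(Q_\mu,\mu)}$ almost everywhere, and $(Q_\mu,\mu)\in\cZ_*$.

For (c), the map $\mu\mapsto H_2(Q_\mu,\mu)$ is continuous on the compact convex set $\P(\sX)$. Its fixed points form a compact set, which is nonempty by Schauder's theorem. If $\res(z_j)\to0$, then every subsequence has a further subsequence along which $\mu_j$ converges to some $\mu$. Along it, $z_j\to(Q_\mu,\mu)$ by \eqref{eq-Qmu}, and the limit has residual zero by \eqref{eq-lip}.
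\end{proof}

\subsection{A Polynomial Bound for Every Game}\label{sec-poly}

Inequality \eqref{eq-fine} cannot be iterated, because its two sides use different distances. We convert closeness in $W^h$ into closeness in $W_1$ by trying finitely many transfers of mass.

Let $N$ be the least number of closed balls of radius $\delta h/8$ that cover $\sX$, and let $x_1,\dots,x_N$ be their centers. Partition $\sX$ into Borel cells $\sX_i\ni x_i$ by assigning each point to a nearest center. This partition is never refined.

Given $\nu\in\P(\sX)$ and $r>0$, put $u=\delta r/(4N)$. Consider all integer vectors $(n_1,\dots,n_N)$ such that
\begin{equation}\label{eq-n}
\sum_in_i=0,\qquad\sum_i|n_i|\le\frac{8N}{\delta h},\qquad un_i\ge-\nu(\sX_i)\ \text{ for all } i.
\end{equation}
Each of them defines a new probability measure as follows. If $n_i>0$, add an atom of mass $un_i$ at $x_i$. If $n_i<0$, multiply $\nu$ on $\sX_i$ by $1+un_i/\nu(\sX_i)$. Let $\cB_r(\nu)$ be the set of measures obtained in this way. There are at most $2^N\binom{\lfloor j\rfloor+N}{N}\le(2e(1+j/N))^N$ integer vectors with $\sum_i|n_i|\le j$. Hence
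\[
|\cB_r(\nu)|\le B\coloneqq\Big(\frac{50}{\delta h}\Big)^N ,
\]
which does not depend on $r$.

\begin{lemma}\label{le-branch}
If $W^h(\nu,\nu_*)\le r$, then some $\nu'\in\cB_r(\nu)$ satisfies
\[
W_1(\nu',\nu_*)\le W^h(\nu,\nu_*)+\delta r .
\]
\end{lemma}

\begin{proof}
Let $\xi$ be an optimal coupling of $\nu$ and $\nu_*$ for the cost $\min\{d,h\}$. Its restriction to $\{d>h\}$ has mass at most $r/h$. Let $\nu_1\le\nu$ and $\nu_2\le\nu_*$ be the marginals of this restriction, and put $\bar\nu=\nu-\nu_1+\nu_2$. Moving $\nu-\nu_1$ by the rest of $\xi$, and leaving $\nu_2$ in place, shows that $W_1(\bar\nu,\nu_*)\le W^h(\nu,\nu_*)$.

Let $e_i=\bar\nu(\sX_i)-\nu(\sX_i)$. Then $\sum_ie_i=0$, $\sum_i|e_i|\le2r/h$ and $e_i\ge-\nu(\sX_i)$. Round each $e_i/u$ toward zero. The rounded values have a sum of absolute value less than $N$, so at most $N$ further unit steps toward zero make the sum vanish. The resulting vector satisfies \eqref{eq-n}, and
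\[
\sum_i|e_i-un_i|\le2Nu=\delta r/2 .
\]
Let $\nu'$ be the corresponding measure. The signed measures $\nu'-\nu$ and $\bar\nu-\nu$ each have total variation norm at most $2r/h$. Let $\|g\|_{\Lip}\le1$ and $\|g\|_\infty\le1$. Replacing $g$ by $g(x_i)$ on each cell gives
\[
\Big|\int g\,d(\nu'-\bar\nu)\Big|\le\frac{\delta h}8\cdot\frac{4r}h+\sum_i|un_i-e_i|\le\delta r .
\]
Thus $W_1(\nu',\bar\nu)\le\delta r$, and the lemma follows.
\end{proof}

We can now state the algorithm. An \emph{evaluation} $\hat H_r(z)$ is any element of $\cZ$ with $\|\hat H_r(z)-H(z)\|\le\delta r$. Put $r_n=2^{-n}(1+\bar M)$, so that $r_0$ bounds the diameter of $\cZ$.

\begin{algorithm}[h!]
\caption{Branching Value Iteration}\label{alg}
\begin{algorithmic}
\STATE Choose an integer $m$ with $\kappa^m\le1/4$, and let $\cL_0=\{z_0\}$ for any $z_0\in\cZ$.
\FOR{$n=0,1,2,\dots$}
\STATE Set $\cL=\cL_n$.
\FOR{$r=r_n,\ \kappa r_n,\ \dots,\ \kappa^{m-1}r_n$}
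\STATE \emph{Branch:} for each $z\in\cL$, compute $(Q',\nu)=\hat H_r(z)$ and replace $z$ by the pairs $(Q',\nu')$ with $\nu'\in\cB_r(\nu)$.
\ENDFOR
\STATE \emph{Prune:} with $s=\kappa^mr_n$, delete each $z\in\cL$ such that $\|z-\hat H_s(z)\|>(T+3)s$.
\STATE \emph{Merge:} let $\cL_{n+1}$ be a maximal subset of $\cL$ whose pairwise distances exceed $r_n/4$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th-poly}
Let Assumptions~\ref{as1} and~\ref{as2} hold, and put $\zeta=2(T+4)\kappa^m$. For every $n\ge1$:
\begin{itemize}
\item[(a)] Every point of $\cZ_*$ is within $r_n$ of a member of $\cL_n$.
\item[(b)] The members of $\cL_n$ have residual at most $\zeta r_n$, and their pairwise distances exceed $r_n/2$.
\item[(c)] Computing $\cL_n$ takes at most $4B^{mn}$ evaluations.
\end{itemize}
Consequently, $\cL_n$ converges to $\cZ_*$ in the Hausdorff distance. For $\eps\in(0,1)$, after at most $C\eps^{-b}$ evaluations the algorithm has a nonempty list whose members give $\eps$-equilibria and approximate every point of $\cZ_*$ within $\eps$. Here
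\[
b=mN\log_2\frac{50}{\delta h},
\]
and $C$ depends only on $m$, $N$ and the model constants.
\end{theorem}

\begin{proof}
Fix $z_*=(Q_*,\mu_*)\in\cZ_*$, and suppose that $\|z-z_*\|\le r$. Let $(Q',\nu)=\hat H_r(z)$. By \eqref{eq-fine} and $W^h\le W_1$,
\[
\omega\|Q'-Q_*\|_\infty+W^h(\nu,\mu_*)\le(k+3\delta)r\le r .
\]
By Lemma~\ref{le-branch}, one of the pairs that replace $z$ is within $(k+4\delta)r=\kappa r$ of $z_*$.

We prove (a) by induction, starting from $n=0$, where it is trivial. If it holds for $n$, then after the $m$ branching steps some $z\in\cL$ is within $s=\kappa^mr_n$ of $z_*$. By \eqref{eq-lip}, $\res(z)\le(T+2)s$, so $z$ is not pruned. After merging, some member is within $s+r_n/4\le r_{n+1}$ of $z_*$.

Every pair that survives pruning has residual at most $(T+4)s=\zeta r_{n+1}$. The separation in (b) is imposed by merging.

Stage $n$ uses at most
\begin{equation}\label{eq-cost}
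(1+B+\dots+B^m)|\cL_n|\le2B^m|\cL_n|
\end{equation}
evaluations, and $|\cL_n|\le B^{mn}$. Summing over the stages gives (c).

Hausdorff convergence follows from (a), (b) and Lemma~\ref{le-eq}(c). For the last claim, take the least $n\ge1$ with $\max\{1,C_0\zeta\}r_n\le\eps$ and apply Lemma~\ref{le-eq}(a).
\end{proof}

\subsection{Geometric Convergence for Almost Every Game}\label{sec-geom}

The count in Theorem~\ref{th-poly}(c) takes no credit for pruning and merging. We now show that they typically keep the list bounded. We strengthen Assumption~\ref{as2} as follows.

\begin{assumption}\label{as3}
We have $\sigma>0$. Moreover, either $K_1=0$, or $\sX$ is the cube and $2K_1+K_2<1$.
\end{assumption}

Fix $\eta\in(0,1)$, and let a fraction $\eta$ of the population have an exogenous state distribution on a finite set $\{y_0,\dots,y_\ell\}\subset\sX$. For $t$ in the simplex $S=\{t\in[0,1]^\ell:\sum_it_i\le1\}$, put
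\[
\theta_t=\Big(1-\sum_{i=1}^\ell t_i\Big)\delta_{y_0}+\sum_{i=1}^\ell t_i\delta_{y_i}.
\]
\emph{Game $t$} is obtained by replacing the argument $\mu$ of $c$ and $p$ with $(1-\eta)\mu+\eta\theta_t$. This moves the argument by at most $\eta$ in $W_1$. Game $t$ satisfies Assumption~\ref{as1} with the same constants as the original game. We write $\res^t$, $\cZ_*^t$ and $\cL_n^t$ for its residual, its fixed points and its lists.

\begin{theorem}\label{th-geom}
Let Assumptions~\ref{as1} and~\ref{as3} hold. There are points $y_0,\dots,y_\ell$, depending only on $\sX$ and the model constants, with the following property. For every $\eta\in(0,1)$ there are $m_0$ and $C$, depending only on $\eta$, $\sX$ and the model constants, such that Algorithm~\ref{alg} with $m\ge m_0$ satisfies:
\begin{itemize}
\item[(a)] For Lebesgue almost every $t\in S$, the set $\cZ_*^t$ is finite, $\sup_n|\cL_n^t|<\infty$, and the Hausdorff distance between $\cL_n^t$ and $\cZ_*^t$ is $O(2^{-n})$. Thus all equilibria of game $t$ are located within $\eps$ after $O(\log(1/\eps))$ evaluations. These implied constants depend on the game and on $t$.
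\item[(b)] If $t$ is uniformly distributed on $S$, then for each $n$ the size $|\cL_n^t|$ is bounded by a random variable of mean at most $C$.
\end{itemize}
\end{theorem}

The proof shows that the pairs consisting of a game $t$ and one of its approximate equilibria can be described by $\ell$ coordinates, the same number as $t$ has. Below, $|\cdot|$ is the maximum norm on $\R^\ell$.

\begin{lemma}\label{le-chart}
Under Assumption~\ref{as3}, the points $y_0,\dots,y_\ell$ can be chosen so that the following holds for every $\eta\in(0,1)$. There are a map $w:\cZ\times S\to[0,1]^\ell$, Lipschitz in its first argument, and a constant $C_2\ge1$ such that
\begin{equation}\label{eq-chart}
\|z-\hz\|+|t-\hat t|\le C_2\big(|w(z,t)-w(\hz,\hat t)|+\res^t(z)+\res^{\hat t}(\hz)\big)
\end{equation}
for all $(z,t)$ and $(\hz,\hat t)$. The points depend only on $\sX$ and the model constants, and $C_2$ depends in addition on $\eta$.
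\end{lemma}

\begin{proof}
For now let the points be arbitrary. Put $\nu=(1-\eta)\mu+\eta\theta_t$ and $P(\cdot|x)=p(\cdot|x,f_{(Q,\nu)}(x),\nu)$. The MFE operator of game $t$ sends $z=(Q,\mu)$ to $(H_1(Q,\nu),\mu P)$. Define $\hnu$ and $\hat P$ in the same way, and put
\[
W=W_1(\nu,\hnu),\qquad e=\res^t(z)+\res^{\hat t}(\hz).
\]
By \eqref{eq-H1},
\begin{equation}\label{eq-dQ}
\|Q-\hQ\|_\infty\le\frac{LW+e/\omega}{1-\gamma}.
\end{equation}

\emph{Step 1: comparison of $\mu$ and $\hmu$.} For Lipschitz $g$, Assumption~\ref{as1} and \eqref{eq-f} give
\begin{gather*}
\|(P-\lambda)g\|_\infty\le(1-\sigma)\|g\|_\infty,\qquad
\|(P-\lambda)g\|_{\Lip}\le K_2\|g\|_{\Lip}+T\|g\|_\infty,\\
\|(P-\hat P)g\|_\infty\le K_1\|g\|_{\Lip}W+T\|g\|_\infty\big(\|Q-\hQ\|_\infty+W\big).
\end{gather*}
By the first two inequalities, $Ug=\sum_{j\ge0}(P-\lambda)^jg$ satisfies
\[
\|Ug\|_\infty\le\frac{\|g\|_\infty}\sigma,\qquad
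\|Ug\|_{\Lip}\le\frac{\|g\|_{\Lip}+T\|g\|_\infty/\sigma}{1-K_2}.
\]
The functions $g$ and $Ug-PUg$ differ by a constant. Hence
\[
\int g\,d(\mu-\hmu)=\int Ug\,d(\mu-\mu P)-\int Ug\,d(\hmu-\hmu\hat P)+\int(P-\hat P)Ug\,d\hmu .
\]
The first two terms together are at most $\|Ug\|_{\Lip}\,e$ in absolute value. Bounding the third term as above and using \eqref{eq-dQ}, we obtain
\begin{equation}\label{eq-dmu}
\Big|\int g\,d(\mu-\hmu)\Big|\le\Big(\frac{K_1\|g\|_{\Lip}}{1-K_2}+C_1\|g\|_\infty\Big)W+C_1\big(\|g\|_{\Lip}+\|g\|_\infty\big)e,
\end{equation}
where $C_1$ depends only on the model constants.

\emph{Step 2: choice of the points.} For every $\tau>0$ there are points $y_0,\dots,y_\ell$ and a Lipschitz partition of unity $\varphi_0,\dots,\varphi_\ell$ such that $\varphi_i(y_i)=1$ and $\varphi_i(x)=0$ whenever $d(x,y_i)>\tau$. For example, take a finite $\tau/2$-net and normalize the functions $(\tau-d(x,y_i))_+\prod_{j\ne i}d(x,y_j)$, whose sum is positive on $\sX$. The interpolant $\Pi g=\sum_ig(y_i)\varphi_i$ agrees with $g$ at the points $y_i$, and for some finite $\chi$,
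\[
\|g-\Pi g\|_\infty\le\tau\|g\|_{\Lip},\qquad\|g-\Pi g\|_{\Lip}\le\chi\|g\|_{\Lip}.
\]
On the cube we use multilinear interpolation on a fine grid instead. Each partial derivative of $\Pi g$ is then an average of difference quotients of $g$, so $\|\Pi g\|_{\Lip}\le\|g\|_{\Lip}$ and we may take $\chi=2$. In both cases of Assumption~\ref{as3}, we can therefore fix $\tau$ so that
\[
\frac{\chi K_1}{1-K_2}+C_1\tau<1 .
\]

\emph{Step 3: conclusion.} Define $w_i(z,t)=\int\varphi_i\,d\nu$ for $1\le i\le\ell$, and put $\Delta=|w(z,t)-w(\hz,\hat t)|$. Let $\|g\|_{\Lip}\le1$ and $g(y_0)=0$. Since $g-\Pi g$ vanishes on the supports of $\theta_t$ and $\theta_{\hat t}$,
\[
\int g\,d(\nu-\hnu)=\int\Pi g\,d(\nu-\hnu)+(1-\eta)\int(g-\Pi g)\,d(\mu-\hmu).
\]
Apply \eqref{eq-dmu} to $g-\Pi g$ and take the supremum over $g$. This gives
\[
W\le\ell\Delta+\Big(\frac{\chi K_1}{1-K_2}+C_1\tau\Big)W+C_1(\chi+\tau)e .
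\]
So $W$ is at most a constant times $\Delta+e$. By \eqref{eq-dQ} and \eqref{eq-dmu}, the same is true of $\|z-\hz\|$. It is also true of $|t-\hat t|$, because
\[
\eta(t_i-\hat t_i)=\int\varphi_i\,d(\nu-\hnu)-(1-\eta)\int\varphi_i\,d(\mu-\hmu). \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-geom}]
Define $\Theta:\R^\ell\to\R^\ell$ by
\[
\Theta_i(w)=\inf_{(z,t)\in\cZ\times S}\Big\{t_i+C_2\big(\res^t(z)+|w-w(z,t)|\big)\Big\}.
\]
This map is $C_2$-Lipschitz. For all $(z,t)$,
\begin{equation}\label{eq-Theta}
|\Theta(w(z,t))-t|\le C_2\res^t(z).
\end{equation}
Indeed, the upper bound on $\Theta_i$ follows by using $(z,t)$ in the infimum, and the lower bound follows from \eqref{eq-chart}.

Choose $m_0$ so that $\zeta\le1/(8C_2)$ for $m\ge m_0$. By Theorem~\ref{th-poly}(b) and \eqref{eq-chart}, for $n\ge1$,
\begin{equation}\label{eq-sep}
|w(z,t)-w(\hz,t)|\ge\frac{r_n}{4C_2}\qquad\text{for distinct }z,\hz\in\cL_n^t .
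\end{equation}

\emph{Proof of (b).} By \eqref{eq-sep}, the open cubes of side $r_n/(4C_2)$ centered at the points $w(z,t)$, $z\in\cL_n^t$, are disjoint. They lie in $\Omega=[-r_0,1+r_0]^\ell$, and by \eqref{eq-Theta} we have $|\Theta-t|\le r_n$ on each of them. Therefore
\[
|\cL_n^t|\le\Big(\frac{4C_2}{r_n}\Big)^\ell\Leb\{w\in\Omega:|\Theta(w)-t|\le r_n\}.
\]
By Fubini's theorem, the integral of the right side over $t$ is at most $(8C_2)^\ell\Leb(\Omega)$. This bound does not depend on $n$, which proves (b).

\emph{Proof of (a).} By Rademacher's theorem and the area formula \cite{EG}, a Lipschitz map of $\R^\ell$ into itself sends the set of points where it has no invertible derivative to a null set. So for almost every $t$, the map $\Theta$ has an invertible derivative at each point of $\Theta^{-1}(t)$. Fix such a $t$.

Let $z_*\in\cZ_*^t$ and $w_*=w(z_*,t)$. By \eqref{eq-Theta}, $\Theta(w_*)=t$. Hence there is $c_*>0$ such that $|\Theta(w)-t|\ge c_*|w-w_*|$ for $w$ near $w_*$. For $z$ near $z_*$, \eqref{eq-Theta} and \eqref{eq-chart} then give
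\[
\|z-z_*\|\le C_2(1+C_2/c_*)\res^t(z).
\]
In particular, $z_*$ is isolated in $\cZ_*^t$. As this set is compact, it is finite. Outside the union of these neighborhoods, $\res^t$ is bounded away from zero by Lemma~\ref{le-eq}(c). Since $\cZ$ is bounded, there is a constant $C_t$ such that
\[
\dist(z,\cZ_*^t)\le C_t\res^t(z)\qquad\text{for all }z\in\cZ .
\]
Together with Theorem~\ref{th-poly}(a),(b), this gives the bound on the Hausdorff distance. It also shows that the points $w(z,t)$, $z\in\cL_n^t$, lie in $|\cZ_*^t|$ balls of radius $O(r_n)$ in $\R^\ell$. By \eqref{eq-sep}, their number is bounded in $n$. By \eqref{eq-cost}, each stage then uses a bounded number of evaluations.
\end{proof}

\section{Lower Bounds}\label{sec-lower}

We now show that Assumption~\ref{as2} cannot be relaxed. The algorithms considered here know $\sX$, $\sA$, $\lambda$ and the model constants. They may be adaptive and randomized, and their computation is free. A \emph{query} at $\mu$ returns the entire functions $c(\cdot,\cdot,\mu)$ and $p(\cdot|\cdot,\cdot,\mu)$. An exact evaluation of $H$ thus costs one query.

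\begin{theorem}\label{th-lower}
Let $\sA=[-1,1]$ and $c(x,a,\mu)=a^2/2$, so that we may take $M=L_1=L_2=\rho=K_F=1$, and let $T_2=T_3=0$. In each case below, consider an algorithm that returns an $\eps$-equilibrium with probability at least $1/2$ for every $p$ satisfying Assumption~\ref{as1} with the stated constants. For all sufficiently small $\eps$, its worst-case number of queries is at least:
\begin{itemize}
\item[(a)] $\exp(c_0\eps^{-D})$, if $\sX$ is the cube, $K_2<1<K_1+K_2$, $T_1=0$, $\beta\in(0,1]$, and $\sigma>0$ is a suitable constant depending only on $K_1$ and $K_2$;
\item[(b)] $\exp(c_0\eps^{-D/2})$, if $\sX$ is the cube, $K_2<1=K_1+K_2$, $T_1>0$, $\beta<1$ and $\sigma=0$;
\item[(c)] $(T_1\eps)^{-n/80}$, if $K_1=K_2=0$, $T_1>0$, $\beta\in(0,1]$, $\sigma=1/2$, and $\sX$ contains $2n\ge40$ points at mutual distance at least $4/T_1$.
\end{itemize}
Here $c_0>0$ depends only on $D$, $K_1$, $K_2$ and $T_1$.
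\end{theorem}

Part (c) shows that the exponent in Theorem~\ref{th-poly} has nearly the right order in $T_1$. On the cube, with the other constants as in (c) and the least admissible $m$, Theorem~\ref{th-poly} gives $b=O(T_1^D\log T_1)$ as $T_1\to\infty$. Part (c) forces an exponent of order at least $T_1^D$.

All three parts follow from one lemma. Give $\R^n$ the norm $\|u\|=n^{-1}\sum_i|u_i|$, and let $\sU=[-1,1]^n$.

\begin{lemma}\label{le-path}
Let $n\ge20$ and $0<\alpha\le10^{-4}$, and let $\sE$ be a normed space that contains $(\R^n,\|\cdot\|)$ as a subspace. For every randomized algorithm that makes at most $\alpha^{-n/20}$ evaluations, there is an $\alpha^{-2}$-Lipschitz map $\Phi:\sE\to\sU$ for which the algorithm returns a point $x$ with $\|\Phi(x)-x\|\le\alpha^2$ with probability less than $1/2$.
\end{lemma}

\begin{proof}
\emph{Step 1: a random path.} Let $v$ be uniform on $\sU$. A ball of radius $r$ in $\R^n$ has volume $(2nr)^n/n!$, so it contains $v$ with probability at most $(er)^n$. The intersection of $\R^n$ with a ball of radius $r$ in $\sE$ lies in a ball of radius $2r$ in $\R^n$. In a subspace $V\subset\sE$ of dimension at most three, the ball of radius $2$ is covered by $(5/\alpha)^3$ balls of radius $\alpha$. Therefore
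\begin{equation}\label{eq-small}
\Pr\{\dist(v,V)\le\alpha\}\le(5/\alpha)^3(4e\alpha)^n\le\alpha^{0.7n-4}\le\alpha^{n/2}.
\end{equation}

Put $I=\lfloor\alpha^{-n/10}\rfloor$ and $v_0=0$. Let $v_1,\dots,v_I$ be independent and uniform on $\sU$. Let $\mathcal G$ be the event that each of $v_1,\dots,v_I$ is at distance more than $\alpha$ from the span of any three of the others. By \eqref{eq-small}, $\mathcal G$ fails with probability at most $I^4\alpha^{n/2}\le10^{-8}$, and in that case we set $\Phi=0$. On $\mathcal G$, every combination of at most four of $v_1,\dots,v_I$ satisfies $\|\sum a_iv_i\|\ge\alpha\max|a_i|$.

Let $\Gamma(t)=\sum_i(1-|t-i|)_+v_i$ for $t\in[0,I]$, and extend $\Gamma$ continuously by constants outside $[0,I]$. It is $2$-Lipschitz and takes values in $\sU$. With $\Lambda=4/\alpha$, on $\mathcal G$ we have
\begin{align}
\min\{|t-t'|,1\}&\le\Lambda\|\Gamma(t)-\Gamma(t')\| &&\text{for } t,t'\in[0,I],\label{eq-p1}\\
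\|\Gamma(t)-a\Gamma(t')\|&\ge\alpha/2 &&\text{for } t\in[2,I],\ t'\le t-2,\ a\in[0,1].\label{eq-p2}
\end{align}
To see \eqref{eq-p1}, let $t'<t$. If both lie in one interval $[j-1,j]$, then $v_j$ has coefficient $t-t'$ in $\Gamma(t)-\Gamma(t')$. If $t'=j-a$ and $t=j+a'$ with $a,a'\in(0,1]$, then $v_{j+1}$ and $v_j$ have coefficients $a'$ and $a-a'$. One of these is at least $(a+a')/3$. In all other cases, and also in \eqref{eq-p2}, the vertex with index nearest to $t$ has coefficient at least $1/2$.

\emph{Step 2: the map.} Put $\tau=1/(100\Lambda)=\alpha/400$. Let $r(x)$ be the distance from $x$ to the path, and let it be attained at $\Gamma(t_x)$ with $t_x\in[0,I]$. For $r(x)<4\tau$, define
\[
s(x)=\min\big\{t+2\Lambda\|x-\Gamma(t)\| : t\in[0,I],\ \|x-\Gamma(t)\|\le20\tau\big\}.
\]
For each admissible $t$, we have $\|\Gamma(t)-\Gamma(t_x)\|\le24\tau<1/\Lambda$. So \eqref{eq-p1} gives
\[
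t+2\Lambda\|x-\Gamma(t)\|\ge t_x+\Lambda\big(\|x-\Gamma(t)\|-r(x)\big).
\]
Comparing with the choice $t=t_x$, we find that $t_x\le s(x)\le t_x+1/10$, and that every minimizer satisfies $\|x-\Gamma(t)\|\le3r(x)<12\tau$. A minimizer therefore remains admissible when $x$ moves slightly. Hence $s$ is locally $2\Lambda$-Lipschitz.

Let $\psi$ equal $1$ on $[0,\tau]$ and $-3$ on $[2\tau,\infty)$. Let $\phi$ equal $1$ on $[0,2\tau]$ and $0$ on $[3\tau,\infty)$. Let both be affine in between. Define
\[
\Phi(x)=\phi(r(x))\,\Gamma\big(s(x)+\psi(r(x))\big)\quad\text{if }r(x)<4\tau,
\]
and $\Phi(x)=0$ otherwise. Then $\Phi$ takes values in $\sU$. It is locally, and hence globally, Lipschitz with constant $1/\tau+2(2\Lambda+4/\tau)=3616/\alpha\le\alpha^{-2}$.

\emph{Step 3: approximate fixed points lie at the end of the path.} Suppose that $\|\Phi(x)-x\|\le\alpha^2$. If $\Phi(x)$ is not on the path, then $2\tau<r(x)<3\tau$ and $s(x)>3$. In this case $t_x\ge2$ and $s(x)-3\le t_x-2$. So \eqref{eq-p2} gives $\|\Phi(x)-x\|\ge\alpha/2-3\tau>\alpha^2$, a contradiction.

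Thus $\Phi(x)$ is on the path. Then $r(x)\le\alpha^2\le\tau$, so $\Phi(x)=\Gamma(s(x)+1)$. If $t_x\le I-1$, then \eqref{eq-p1} gives $\|\Phi(x)-x\|\ge\alpha/4-\tau>\alpha^2$, again a contradiction. Hence $x$ is within $\tau$ of the last segment $[v_{I-1},v_I]$.

\emph{Step 4: the end cannot be found quickly.} Fix the random choices of the algorithm, and count its output as a final query. There are $q\le\alpha^{-n/20}+1\le I/3$ queries. Let $\Phi_j$ be the map constructed in the same way from $v_0,\dots,v_j$ only. On $\mathcal G$, we have $\Phi(x)=\Phi_j(x)$ whenever $x$ is farther than $20\tau$ from all segments $[v_l,v_{l+1}]$ with $l\ge j-2$.

Run the algorithm with its $i$th query $x^{(i)}$ answered by $\Phi_{3i}$. Then $x^{(i)}$ depends only on $v_1,\dots,v_{3i-3}$. Let $l\ge3i-2$. If $x^{(i)}$ is within $20\tau$ of $[v_l,v_{l+1}]$, then one endpoint is within $40\tau\le\alpha$ of the span of $x^{(i)}$ and the other endpoint. By independence and \eqref{eq-small}, this happens for some $i$ and $l$ with probability at most $2I^2\alpha^{n/2}\le10^{-8}$.

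If it never happens and $\mathcal G$ holds, then this run coincides with the run on $\Phi$, and its output is farther than $20\tau$ from the last segment. By Step~3, the algorithm then fails. Averaged over $\Phi$, the success probability is therefore less than $1/2$, so it is less than $1/2$ for some $\Phi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-lower}]
Let $x_1,y_1,\dots,x_n,y_n\in\sX$ be at mutual distance at least $d_0$, and let $\bar\lambda$ be the uniform distribution on these points. For $u\in\R^n$, put
\[
\Sigma(u)=\frac1{4n}\sum_iu_i(\delta_{x_i}-\delta_{y_i}).
\]
This signed measure has total variation norm $\|u\|/2$. For $u\in\sU$, $\bar\lambda+\Sigma(u)$ is a probability measure that dominates $\bar\lambda/2$. The transition probabilities below do not depend on $a$, so conditions (a) and (d) of Assumption~\ref{as1} hold. In each case, a query can be answered with one evaluation of $\Phi$.

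\emph{Parts (a) and (b).} Let $\alpha=10^{-4}$. Pair the points of the grid $\{0,\frac1{2j},\dots,\frac{2j-1}{2j}\}^D$ along the first coordinate. Then $n=(2j)^D/2$ and $d(x_i,y_i)=d_0=1/(2jD)$. Let $\sE$ be the space of signed measures of total mass zero, with the norm
\[
\|\nu\|_{\sE}=\frac4{d_0}\sup_{\|g\|_{\Lip}\le1}\int g\,d\nu .
\]
Then $\|\Sigma(u)\|_{\sE}=\|u\|$. The upper bound follows from $d(x_i,y_i)=d_0$. The lower bound holds because every assignment of the values $\pm d_0/2$ to the grid points extends to a $1$-Lipschitz function. We may thus identify $u$ with $\Sigma(u)$.

Given an $\alpha^{-2}$-Lipschitz map $\Phi:\sE\to\sU$ and a number $s\in(0,1-K_2]$, define
\begin{gather*}
\Psi(\mu)=\bar\lambda+\Sigma\big(\Phi(\mu-\bar\lambda)\big),\\
p(\cdot|x,a,\mu)=K_2\delta_x+(1-K_2-s)\mu+s\Psi(\mu).
\end{gather*}
The map $\Psi$ is $\alpha^{-2}$-Lipschitz for $W_1$. From $W_1$ to total variation, it is Lipschitz with constant $2\alpha^{-2}/d_0$. Under any policy, the state-measure that follows $\mu$ is $(1-s)\mu+s\Psi(\mu)$. Hence, for an $\eps$-equilibrium $(\pi,\mu)$, the point $\nu=\mu-\bar\lambda$ satisfies
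\begin{equation}\label{eq-red}
\|\Phi(\nu)-\nu\|_{\sE}\le\frac{4\eps}{sd_0}.
\end{equation}

For (a), take $s=\min\{1-K_2,\alpha^2(K_1+K_2-1)\}$. Then $1-K_2-s+s\alpha^{-2}\le K_1$, so Assumption~\ref{as1} holds with $T_1=0$, $\lambda=s\bar\lambda/2$ and $\sigma=s/2$. Let $j$ be the largest integer for which $d_0\ge4\eps/(s\alpha^2)$. Then the right side of \eqref{eq-red} is at most $\alpha^2$, and $n$ is of order $\eps^{-D}$. By Lemma~\ref{le-path}, more than $10^{n/5}$ queries are needed.

For (b), take $s=T_1\alpha^2d_0/2$, and let $j$ be the largest integer for which $d_0^2\ge8\eps/(T_1\alpha^4)$. For small $\eps$ we have $s\le1-K_2$. The term $s\Psi(\mu)$ is $T_1$-Lipschitz in total variation, and $1-K_2-s\le K_1$. So Assumption~\ref{as1} holds with $\lambda=0$. Again the right side of \eqref{eq-red} is at most $\alpha^2$, and now $n$ is of order $\eps^{-D/2}$. Lemma~\ref{le-path} gives the bound.

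\emph{Part (c).} Let $d_0=4/T_1$, $\sE=\R^n$ and $\alpha=(T_1\eps)^{1/4}$. Put
\[
g_i(x)=\big(1-2d(x,x_i)/d_0\big)_+-\big(1-2d(x,y_i)/d_0\big)_+ .
\]
Let $u_i(\mu)$ be the point of $[-1,1]$ nearest to $2n\int g_i\,d\mu$. Because the $2n$ points are $d_0$-separated, every sum $\sum_i\pm g_i$ is $(2/d_0)$-Lipschitz. Hence
\[
\|u(\mu)-u(\hmu)\|\le T_1W_1(\mu,\hmu).
\]
Also, $u(\bar\lambda+\Sigma(u'))=u'$ for every $u'\in\sU$. Given an $\alpha^{-2}$-Lipschitz map $\Phi$, the map $\tilde\Phi(u')=(1-\alpha^2)u'+\alpha^2\Phi(u')$ is $2$-Lipschitz from $\sU$ to $\sU$. Therefore
\[
p(\cdot|x,a,\mu)=\bar\lambda+\Sigma\big(\tilde\Phi(u(\mu))\big)
\]
satisfies Assumption~\ref{as1} with the stated constants and $\lambda=\bar\lambda/2$. If $(\pi,\mu)$ is an $\eps$-equilibrium, then $\|u(\mu)-\tilde\Phi(u(\mu))\|\le T_1\eps=\alpha^4$. Equivalently, $\|u(\mu)-\Phi(u(\mu))\|\le\alpha^2$. By Lemma~\ref{le-path}, more than $\alpha^{-n/20}=(T_1\eps)^{-n/80}$ queries are needed.
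\end{proof}

\section{Conclusion}\label{sec-conc}

For compact-state games satisfying Assumption~\ref{as1}, the condition $K_1+K_2<1$ on the dynamics suffices for approximating all stationary equilibria with polynomially many value iteration steps. The strength of the strategic interaction affects only the exponent and the constant. Above this threshold, the worst-case number of steps on the cube is exponential in $\eps^{-D}$. Under Assumption~\ref{as3}, and for almost every background distribution on a suitable finite set, the number of steps is $O(\log(1/\eps))$, the same order as under contraction.

Our bounds count evaluations of the MFE operator and not arithmetic operations, and their constants are large. Two cases remain open. We do not know whether Theorem~\ref{th-geom} holds in the whole range $K_1+K_2<1$, or whether Theorem~\ref{th-lower}(b) holds for the average cost with a fixed minorization mass.

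\end{document}
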